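# QUASI-CONCAVITY OF COMPOSITE SUMS OF PRODUCTS UNDER LINEAR CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Summary.** — *Each of finitely many units takes one of finitely many options, subject to linear constraints. To every feasible plan we attach a product of powers of positive concave functions, with one positive exponent per unit, and we add these products. When the constraints are equations, the sum is quasi-concave for all such functions if and only if, along every edge of the polytope of plans, the exponents of the units which change add up to at most 1. For inequalities, a similar condition is sufficient, and it is necessary if all tightenings of the bounds are admitted. Applications are given to welfare functions and to probabilistic constraints. The method also characterizes totally unimodular matrices by the absence of zeros in the right half-plane for certain probability generating polynomials taken along lattice lines.*

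**1.** Many models combine a continuous decision $t$ with a large number of discrete alternatives. There are $n$ units (individuals, machines, sources of demand), and unit $i$ takes one option $k$ from a finite set. Its result is then a positive concave function $u_{ik}(t)$. The options compete for common resources, so that only some of their combinations, called feasible plans, can occur. Suppose that the results of the units are multiplied, as in a Nash product or in the probability of independent events, and that the plans are aggregated by addition. The objective is then $F=f\circ u$, where

$$f(y)=\sum_{\text{feasible }(k_1,\dots,k_n)}\; y_{1k_1}^{a_1}\cdots y_{nk_n}^{a_n},\qquad a_i>0. \tag{1}$$

One wants to know for which exponents $F$ is quasi-concave, whatever the concave functions $u_{ik}$ may be.

Bereanu [4] showed that a composite function has a generalized convexity property for all admissible inner functions exactly when the outer function has that property and is suitably monotone. He applied this to single products and ratios, to social welfare and to probabilistic constraints. The difficulty is thus transferred to the outer function, and it is a real one: deciding quasi-convexity is NP-hard already for quartic polynomials [1]. For (1), the obvious sufficient condition is $a_1+\dots+a_n\le1$, which makes every term concave. It forces the exponents to be of order $1/n$ on average.

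Much is known about sums of monomials with exponents equal to one. The basis polynomial of a matroid is logarithmic concave [3, 5]. Alimohammadi, Anari, Shiragur and Vuong [2] introduced fractional exponents and showed that long edges of the Newton polytope are an obstruction. They conjectured that, for the generating polynomial of a set of 0–1 vectors, edges of bounded length suffice for logarithmic concavity with an exponent bounded away from zero. Recently Leake and Mohammadi Yekta [13] proved that the number of non-negative integer solutions of a unimodular system is logarithmic concave along every line of right-hand sides.

We give here the exact condition for (1) when the plans are defined by arbitrary linear equations (Theorem 3). *The exponents have to be added only over the units which change along a single edge of the polytope of plans.* Quasi-concavity, strict quasi-concavity, pseudo-concavity and logarithmic concavity all have this same threshold. There is a corresponding theorem for inequalities.

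It follows that the admissible exponents do not decrease with $n$ if the number of constraints and their integer coefficients are bounded (Corollary 2). It also follows that the conjecture of [2] holds, with the best constant, for the 0–1 solutions of any system of equations (Corollary 3).

The proofs use two decomposition theorems, given in §§ 2 and 3. The second of these also leads to Theorem 6. For totally unimodular images of independent 0–1 variables, that theorem strengthens logarithmic concavity along lines to a positivity property which excludes zeros from a half-plane.

**2. Plans, neighbours and covariances.** Let $N$ be the number of pairs $(i,k)$. A *plan* is a vector $x\in\{0,1\}^N$ with $\sum_k x_{ik}=1$ for each $i$. Let $A$ be a real $m\times N$ matrix and let $b\le c$ be vectors in $R^m$. We suppose that the set

$$S=\{x\mid x\text{ is a plan},\ b\le Ax\le c\}$$

is not empty. The *case of equations* is the case $b=c$. The function (1) becomes

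$$f(y)=\sum_{x\in S}\prod_{i,k}y_{ik}^{a_ix_{ik}}\qquad(y>0).$$

It is non-decreasing in each variable and homogeneous of degree $r=a_1+\dots+a_n$.

A plan $x''$ lies *between* $x$ and $x'$ if each coordinate of $(x'',Ax'')$ belongs to the closed interval bounded by the corresponding coordinates of $(x,Ax)$ and $(x',Ax')$. Two distinct plans of $S$ are *neighbours* if no third plan lies between them. Their difference is thus an irreducible move of the kind considered by Graver [8].

Let $I(x,x')$ be the set of units which take different options in $x$ and $x'$. We put

$$\rho=\max\sum_{i\in I(x,x')}a_i,\qquad \kappa=\max|I(x,x')|, \tag{2}$$

both maxima being over pairs of neighbours. If $S$ has one element, both numbers are $0$.

In the case of equations, *neighbours are exactly the adjacent vertices of the polytope* $\operatorname{co}S$ (compare [14]). Indeed, the plans between $x$ and $x'$ are then the vertices of the face obtained by fixing the coordinates in which $x$ and $x'$ agree. For neighbours this face is an edge. If a third plan $x''$ lies between them, then $x+x'-x''$ also belongs to $S$. The midpoint of $x,x'$ is then the midpoint of another pair, so $x$ and $x'$ are not adjacent.

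For $s\in R^N$ let

$$Z(s)=\sum_{x\in S}e^{s\cdot x},\qquad P_s(x)=e^{s\cdot x}/Z(s)\quad(x\in S).$$

Thus $P_s$ is the distribution of independent choices of the units, conditioned on feasibility.

**Theorem 1.** *For every $s$, the covariance matrix of $P_s$ has the form*

$$\sum\pi(x,x')\,(x-x')(x-x')^T,\qquad \pi(x,x')\ge0, \tag{3}$$

*where the sum extends over pairs of neighbours only.*

*Proof.* Call a *cell* a non-empty set consisting of all plans $x$ for which $(x,Ax)$ lies in a given closed box contained in $[0,1]^N\times[b,c]$. The set $S$ is a cell. A cell contains every plan lying between two of its elements.

Let $T$ be a cell and let $d\in T+T$. Put

$$T_d=\{x\in T\mid d-x\in T\}.$$

If $x$ is a plan, then $d-x$ is an integer vector whose coordinates add up to 1 for each unit. Hence $d-x\in T$ if and only if $(d-x,Ad-Ax)$ lies in the box defining $T$. This is again a box condition on $(x,Ax)$, so $T_d$ is a cell. It is symmetric about $d/2$.

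Denote by $C(T)$ the covariance matrix of the uniform distribution on $T$. Let $X,X'$ be independent, each with probabilities proportional to $e^{s\cdot x}$ on $T$. Given $X+X'=d$, the vector $X$ is uniform on $T_d$ with mean $d/2$, and $X-X'=2(X-d/2)$. Therefore

$$\operatorname{Cov}X=\tfrac12E\,(X-X')(X-X')^T=2\sum_dP\{X+X'=d\}\,C(T_d). \tag{4}$$

By (4) with $T=S$, it is enough to show that $C(T)$ has the form (3) for every cell $T$. We use induction on $\nu=|T|$.

For $\nu=1$ the matrix is zero. For $\nu=2$ the two elements $x,x'$ are neighbours, and $C(T)=\frac14(x-x')(x-x')^T$.

Let $\nu\ge3$. Formula (4) with $s=0$ gives

$$C(T)=\frac2{\nu^2}\sum_d|T_d|\,C(T_d). \tag{5}$$

The equality $T_d=T$ can hold for at most one $d$, because $d/2$ must then be the barycentre of $T$. If it occurs, the corresponding term of (5) is $(2/\nu)\,C(T)$. We move this term to the left side, where the coefficient $1-2/\nu$ remains positive. All other terms involve smaller cells, and the induction is complete. ∎

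**Corollary 1.** *Let $X$ have the distribution $P_s$, and let $V_i$ be a real function of the option taken by unit $i$. Then*

$$\operatorname{Var}\Big(\sum_ia_iV_i\Big)\le\rho\sum_ia_i\operatorname{Var}V_i. \tag{6}$$

*Proof.* Each $V_i$ is a linear function of $X$. For neighbours $x,x'$ put $\delta_i=V_i(x)-V_i(x')$. This vanishes outside $I(x,x')$, so Cauchy's inequality gives

$$\Big(\sum_i a_i\delta_i\Big)^2\le\rho\sum_i a_i\delta_i^2.$$

Multiply by $\pi(x,x')$, add, and use (3) on both sides. ∎

**3. A product formula in the case of equations.** For equations, Theorem 1 is the second-order part of an identity for the whole generating function. We now allow complex arguments in $Z$.

**Theorem 2.** *Let $b=c$. There is a finite expansion, valid for all complex vectors $s,w$,*

$$Z(s+w)\,Z(s-w)=\sum_l\gamma_l\,e^{s\cdot d_l}\prod_{g\in G_l}\cosh(w\cdot g),\qquad\gamma_l>0. \tag{7}$$

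*Each $G_l$ is a set, possibly empty, of differences of neighbours with disjoint supports. For each $l$ there are $x,x'\in S$ with $x+x'=d_l$ and $x-x'=\sum_{g\in G_l}g$.*

*Proof.* Let $L$ be the space of vectors $g$ with $Ag=0$ and $\sum_kg_{ik}=0$ for all $i$. For a set $H$ of coordinates, let $\Sigma_H$ consist of the vectors of $L$ which equal $\pm1$ on $H$ and $0$ elsewhere. Put

$$\nu_H=|\Sigma_H|,\qquad\Phi_H(w)=\sum_{\sigma\in\Sigma_H}e^{w\cdot\sigma}.$$

In particular $\Phi_\emptyset=1$, and $\nu_H$ is even for $H\ne\emptyset$. Call a non-zero vector $g$ *elementary* if $\Sigma_H=\{g,-g\}$, where $H$ is its support.

We first show that $\Phi_H$ is a non-negative combination of products $\prod_j\cosh(w\cdot g_j)$, where the $g_j$ are elementary and their supports partition $H$. This is clear if $\nu_H\le2$.

Let $\nu_H>2$. The map

$$(\sigma,\sigma')\mapsto\Big(\frac{\sigma+\sigma'}2,\ \frac{\sigma-\sigma'}2\Big)$$

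is a bijection of $\Sigma_H\times\Sigma_H$ onto the disjoint union of the sets $\Sigma_K\times\Sigma_{H\setminus K}$, $K\subset H$. The two components of the image add up to $\sigma$. Summing $e^{w\cdot\sigma}$ over all pairs, we obtain $\nu_H\Phi_H=\sum_K\Phi_K\Phi_{H\setminus K}$, that is

$$(\nu_H-2)\,\Phi_H=\sum_{\emptyset\ne K\subsetneq H}\Phi_K\,\Phi_{H\setminus K}. \tag{8}$$

The assertion follows by induction on $|H|$.

Now let $d\in S+S$, and let $H(d)$ be the set of coordinates in which $d$ equals 1. The pairs $x,x'\in S$ with sum $d$ are exactly the pairs $\frac12(d+\sigma),\frac12(d-\sigma)$ with $\sigma\in\Sigma_{H(d)}$. Hence

$$Z(s+w)Z(s-w)=\sum_{d\in S+S}e^{s\cdot d}\,\Phi_{H(d)}(w).$$

It remains to identify the vectors which occur. Let the supports of elementary vectors $g_j$ partition $H(d)$. Then $\frac12(d+\sum_j\pm g_j)\in S$ for every choice of signs. Put $x'=\frac12(d-\sum_j g_j)$. If a third plan $x''$ lay between $x'$ and $x'+g_j$, then $2(x''-x')-g_j$ would be a sign vector of $L$ with the same support as $g_j$ and different from $\pm g_j$. This is impossible, so $g_j$ is a difference of neighbours. ∎

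REMARK. Grouping pairs by their sum is a familiar device; see for instance [10]. For independent sets of a graph, expansions like (7) come from the connected components of a symmetric difference [12]. Decompositions into pairs of coordinates define the windable functions of McQuillan [15]. For a general system there are no canonical components, and the recursions (5) and (8) take their place.

**4. Generalized concave composite sums.** Let $U$ be the family of vector functions $u=(u_{ik})$ whose components are positive and concave on some convex subset of a Euclidean space.

We use the terminology of [4]. *G-concave* will stand for any one of the following properties: quasi-concave; strictly quasi-concave; logarithmic concave; or pseudo-concave, with $u$ restricted to be differentiable on an open set. For a smooth function on an open convex set, each of them implies quasi-concavity [4, § 2].

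**Theorem 3.** *Let $a_i>0$ and $F=f\circ u$. Consider the statements:*

(i) $\rho\le1$.

(ii) *$F^{1/r}$ is concave for every $u\in U$.*

(iii) *$F$ is G-concave for every $u\in U$.*

*Then* (i) *implies* (ii), *and* (ii) *implies* (iii). *In the case of equations the three statements are equivalent.*

*In the general case,* (i) *holds if and only if* (iii) *holds for all bounds $\tilde b,\tilde c$ with $b\le\tilde b\le\tilde c\le c$ which leave at least one feasible plan.*

*Proof. Sufficiency.* Suppose $\rho\le1$. Fix $y>0$ and real numbers $v_{ik}$. For small $|\varepsilon|$, let $h(\varepsilon)$ be the value of $\log f$ at the point with coordinates $y_{ik}(1+\varepsilon v_{ik})$.

Let $X$ have the distribution $P_s$ with $s_{ik}=a_i\log y_{ik}$, and put $V_i=\sum_kv_{ik}X_{ik}$. Then

$$h(\varepsilon)-h(0)=\log E\prod_i(1+\varepsilon V_i)^{a_i}.$$

Consequently

$$h'(0)=\sum_ia_iEV_i,\qquad h''(0)=\operatorname{Var}\Big(\sum_ia_iV_i\Big)-\sum_ia_iEV_i^2. \tag{9}$$

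From (6) and Cauchy's inequality,

$$h''(0)\le-\sum_ia_i(EV_i)^2\le-\frac1r\,h'(0)^2.$$

This says that the second derivative of $e^{h/r}$ at $0$ is non-positive. The point and the direction were arbitrary, so $f^{1/r}$ is concave. It is also non-decreasing, and therefore its composition with any $u\in U$ is concave. This proves (ii).

A positive power of a positive concave function has each of the four properties in question, so (ii) implies (iii).

Neighbours for tighter bounds are also neighbours for the original ones. Hence (i) gives (iii) for every tightening as well.

*Necessity.* Suppose $\rho>1$, and let $x,x'$ be neighbours attaining the first maximum in (2). Take for $\tilde b$ and $\tilde c$ the coordinatewise minimum and maximum of $Ax$ and $Ax'$. In the case of equations this does not change the bounds.

Assume (iii) for these bounds, and take for $u$ the identity map of the positive orthant. Then the corresponding function $f$ is quasi-concave. Its continuous extension to the closed orthant is quasi-concave too. We restrict this extension by putting

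- $y_{ik}=p$ for the options used by $x$ only;
- $y_{ik}=q$ for the options used by $x'$ only;
- $y_{ik}=1$ for the options used by both;
- $y_{ik}=0$ for all other options.

A feasible plan whose term does not vanish lies between $x$ and $x'$, so it is one of these two plans. The restricted function is therefore $p^\rho+q^\rho$. It equals 1 at $(1,0)$ and at $(0,1)$, and it equals $2^{1-\rho}<1$ at their midpoint. This contradicts quasi-concavity. ∎

**Corollary 2.** *Let $A$ be an integer matrix in which two columns belonging to the same unit differ by at most $\Delta\ge1$ in each entry. Then $\kappa\le(2m\Delta+1)^m$. Consequently* (ii) *and* (iii) *hold whenever all $a_i\le(2m\Delta+1)^{-m}$, whatever the bounds and the numbers of units and options.*

*Proof.* We follow the argument of [6]. It uses the Steinitz lemma [9]: vectors of norm at most $\Delta$ in $R^m$ with sum zero can be ordered so that all partial sums have norm at most $m\Delta$. We take the maximum norm.

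Let $x,x'$ be neighbours. List the contributions to $A(x-x')$ of the units of $I(x,x')$. Append signed unit vectors, with one sign for each coordinate, so as to make the total zero.

If the list had more than $(2m\Delta+1)^m$ members, two partial sums would coincide. The list would then split into two non-empty parts with sum zero. Each part contains the contribution of some unit, since the appended vectors cannot cancel one another. Changing $x'$ to $x$ on the units of one part gives a third plan between them, a contradiction. ∎

**Corollary 3.** *Let $S_0\ne\emptyset$ be the set of solutions in $\{0,1\}^n$ of a system of linear equations. Suppose that adjacent vertices of $\operatorname{co}S_0$ differ in at most $\kappa_0\ge1$ coordinates. Then*

$$\sum_{x\in S_0}\prod_iy_i^{x_i/\kappa_0}$$

*is logarithmic concave for $y>0$. For no integer $\kappa_0$ can $1/\kappa_0$ be replaced by a larger constant valid for all such systems.*

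*Proof.* Give each coordinate two options, and fix at 1 the variable of the option "zero". Theorem 3 applies.

For the last assertion take the system $x_1=\dots=x_{\kappa_0}$. With exponent $a$, the function on the diagonal is $1+p^{a\kappa_0}$. This is not logarithmic concave near $p=0$ if $a\kappa_0>1$. ∎

**Corollary 4.** *If $\rho\le1$, then under every $P_s$ and for all positive functions $W_i$ of the option of unit $i$,*

$$E\prod_iW_i^{a_i}\le\prod_i(EW_i)^{a_i}.$$

*Proof.* We may suppose $EW_i=1$. Take $V_i=W_i-1$ in (9). Then $h'(0)=0$, and the concavity of $h$ on $[0,1]$ gives $h(1)\le h(0)$. ∎

Hölder's inequality gives this conclusion only for $a_1+\dots+a_n\le1$.

REMARK. For inequalities, neighbours cannot be replaced by adjacent vertices. Take three 0–1 variables, each bounded above by the sum of the other two. The solutions are $000,110,101,011,111$. The first and last are not adjacent, so every edge changes at most two units. With $a_i=\frac12$, the function $f$ restricts to $1+3p+p^{3/2}$, which is not logarithmic concave near $0$. Since a positive quasi-concave function which is homogeneous of positive degree is logarithmic concave, $f$ is not quasi-concave.

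## APPLICATIONS

**5. Social welfare functions.** Let the units be individuals, and let $u_{ik}(t)$ be the utility of individual $i$ in position $k$ under the policy $t$. Let $\omega_i>0$ be weights with sum 1. The Nash welfare of a plan is

$$W_x(t)=\prod_{i,k}u_{ik}(t)^{\omega_ix_{ik}}.$$

If the policy is fixed before the plan, it may be evaluated by

$$W(t)=\Big(\sum_{x\in S}W_x(t)^\beta\Big)^{1/\beta},\qquad\beta>0.$$

The larger $\beta$ is, the closer $W$ comes to the welfare of the best plan. The usual composition rule, applied to the concave functions $W_x$, covers only $\beta\le1$.

**Theorem 4.** *In the case of equations, $W$ is concave for all positive concave utilities if $\beta\sum_{i\in I(x,x')}\omega_i\le1$ for all adjacent plans $x,x'$. Otherwise there are positive linear utilities for which $W$ is not even quasi-concave.*

*Proof.* Apply Theorem 3 and its proof with $a_i=\beta\omega_i$, so that $r=\beta$. ∎

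For example, let $n$ equally weighted individuals be assigned to $m\ge2$ institutions with prescribed positive quotas. The difference of two assignments is a union of directed cycles on the institutions. The assignments are neighbours exactly when this difference is one simple cycle. Thus $\kappa=m$, and the exact condition is $\beta\le n/m$.

**6. Non-linear, non-convex programming.** Consider the mixed problem of minimizing $\sum_{i,k}\psi_{ik}(t)x_{ik}$ over $t$ in a convex set and $x\in S$. A common procedure replaces the minimum over $x$ by

$$\Psi_\tau(t)=-\tau\log\sum_{x\in S}\exp\Big(-\frac1\tau\sum_{i,k}\psi_{ik}(t)x_{ik}\Big),\qquad\tau>0.$$

Suppose that each $e^{-\psi_{ik}}$ is concave. This holds, for instance, for the squared distances $|t_k-p_i|^2/(2R^2)$ on the region where all $|t_k-p_i|\le R$.

We apply Theorem 3 with $u_{ik}=e^{-\psi_{ik}}$ and $a_i=1/\tau$. It shows that $\Psi_\tau$ is convex for $\tau\ge\kappa$, so that local minima are then global. In the case of equations and $\tau<\kappa$, there are costs with concave $e^{-\psi_{ik}}$ for which $\Psi_\tau$ is not quasi-convex. For the allocation of points to $m$ clusters of prescribed sizes, the value $\tau=m$ therefore suffices, however many points there are.

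**7. Stochastic programming**

*a)* In [4, § 7] the left-hand sides of a joint probabilistic constraint are deterministic concave functions. We now let them depend on random regimes. Let $(k_1,\dots,k_n)$ be the options of a random plan with distribution $P_s$. Let $\xi_1,\dots,\xi_n$ be independent of one another and of the plan, with distribution functions $F_i$. Put

$$\varphi(t)=P\{g_{1k_1}(t)\ge\xi_1,\ \dots,\ g_{nk_n}(t)\ge\xi_n\}.$$

**Theorem 5.** *Let $\rho\le1$ and let the $g_{ik}$ be concave. Suppose that each $F_i^{1/a_i}$ is positive and concave on an interval containing the values of the $g_{ik}$. Then $\varphi$ is logarithmic concave, and the constraint $\varphi(t)\ge p$ defines a convex set for every $p$.*

*In the case of equations, with $F_i(z)=z^{a_i}$ on $(0,1)$, the condition $\rho\le1$ is necessary for $\varphi$ to be quasi-concave for all concave $g_{ik}$ with values in $(0,1)$.*

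*Proof.* We have $\varphi=(f\circ u)/Z(s)$ with

$$u_{ik}=e^{s_{ik}/a_i}\,F_i(g_{ik})^{1/a_i}.$$

These functions are positive and concave, so Theorem 3 gives the first assertion.

For the second, take the $g_{ik}$ to be the coordinates on $(0,1)^N$. Then $f$ is quasi-concave on a cube $(0,\varepsilon)^N$, and by homogeneity on the whole orthant. The proof of necessity in Theorem 3 gives $\rho\le1$. ∎

As an example, suppose that given the plan the components of a random vector are independent and normal, with means $\mu_{ik_i}$ and standard deviations $\sigma_{ik_i}>0$. Let $\kappa\ge1$, and let $G$ be the standard normal distribution function. The function $G^\kappa$ is concave where $(\kappa-1)G'(z)\le zG(z)$, hence for $z\ge z_\kappa=1+\sqrt{2\log\kappa}$.

Theorem 5 with $a_i=1/\kappa$ shows that the joint distribution function of this mixture is logarithmic concave on the orthant

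$$z_i\ge\max_k(\mu_{ik}+z_\kappa\sigma_{ik}),\qquad i=1,\dots,n.$$

Under the assumptions of Corollary 2, the number $z_\kappa$ is bounded independently of the dimension $n$.

*b)* Finally we consider dependent integer right-hand sides $B\xi+\eta$. Here $B$ is an integer matrix with $m$ rows. We call $(\xi,\eta)$ *admissible* if its components are independent and each is a finite sum of independent 0–1 variables.

A *lattice line* is a set $\{z+jd\mid j\in\mathbb Z\}$, where $z,d\in\mathbb Z^m$ and the entries of $d$ have greatest common divisor 1. To it we attach the Laurent polynomial

$$Q(\zeta)=\sum_jq_j\zeta^j,\qquad q_j=P\{B\xi+\eta=z+jd\}.$$

Lines of probability zero are disregarded.

**Theorem 6.** *The following statements are equivalent.*

(i) *$B$ is totally unimodular.*

(ii) *For every admissible $(\xi,\eta)$ and every lattice line, $Q(\zeta)Q(\zeta')$ is a non-negative combination of terms $(\zeta\zeta')^e(\zeta+\zeta')^\mu$, with integers $e$ and $\mu\ge0$.*

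(iii) *For every admissible $(\xi,\eta)$ and every lattice line, $Q$ has no zero $\zeta\ne0$ with $\operatorname{Re}\zeta\ge0$.*

*Proof.* (i) → (ii). Up to a constant integer vector, $B\xi+\eta=C\varepsilon$, where the $\varepsilon_i$ are independent non-degenerate 0–1 variables. The columns of $C$ are taken from $[B,I]$, with repetitions, so $C$ is totally unimodular.

Regard each $\varepsilon_i$ as a unit with two options. The plans for which $B\xi+\eta$ lies on the real line $z+Rd$ form a set $S$ defined by equations. On $S$ we have $B\xi+\eta=z+j(x)d$, where $j(x)=\lambda\cdot x+\lambda_0$ is affine and takes integer values. The probability of $x$ is proportional to $e^{s_0\cdot x}$ for some $s_0$.

We claim that $|j(x)-j(x')|\le1$ for neighbours. Otherwise, after exchanging them if necessary, $C(\varepsilon-\varepsilon')=kd$ with $k\ge2$. Consider the polytope of vectors $v$ which lie coordinatewise between $0$ and $\varepsilon-\varepsilon'$ and satisfy $Cv=d$. It contains $(\varepsilon-\varepsilon')/k$. A non-empty polytope given by a totally unimodular matrix and integer bounds has integer vertices [11]. If $v$ is such a vertex, then $\varepsilon'+v$ gives a third plan between $x$ and $x'$, a contradiction.

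Now use (7) with $s=s_0+\alpha\lambda$ and $w=\theta\lambda$, and write $\zeta=e^{\alpha+\theta}$, $\zeta'=e^{\alpha-\theta}$. Each factor $\cosh(w\cdot g)$ equals either $1$ or $\frac12e^{-\alpha}(\zeta+\zeta')$. Hence each term of $Q(\zeta)Q(\zeta')$ is a positive multiple of

$$e^{\alpha(J-\mu)}(\zeta+\zeta')^\mu.$$

Here $J=j(x)+j(x')$ for the pair $x,x'$ given by Theorem 2, and $\mu$ is the number of $g\in G_l$ with $\lambda\cdot g=\pm1$. Since $j(x)-j(x')=\sum_{g\in G_l}\lambda\cdot g$, the integer $J-\mu$ is even. As $e^{2\alpha}=\zeta\zeta'$, this proves (ii).

(ii) → (iii). Let $\zeta\ne0$, $\operatorname{Re}\zeta\ge0$, and take $\zeta'=\bar\zeta$. All terms in the expansion of $|Q(\zeta)|^2$ are non-negative.

Let $j^*$ be the highest exponent in $Q$. Some term has total degree $2e+\mu=2j^*$. Its degree $e+\mu$ in $\zeta$ is at most $j^*$, so $\mu=0$. This term is strictly positive.

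(iii) → (i). Suppose that $B$ is not totally unimodular. Then $[B,I]$ contains an $m\times m$ matrix $M$ with $|\det M|\ge2$, and some unit vector $d$ lies outside $M\mathbb Z^m$. Let $k\ge2$ be the least positive integer for which $kd=Mv$ with $v$ integer.

Give the variables belonging to $M$ non-degenerate binomial distributions with $\max_i|v_i|$ trials, and put the other variables equal to zero. Take $z=Mv^-$, where $v=v^+-v^-$ is the decomposition into positive and negative parts. Then $q_0>0$ and $q_k>0$, while $q_j=0$ unless $k$ divides $j$.

Thus $Q$ has a non-zero root, and its roots are invariant under rotation through $2\pi/k$. One of them has argument at most $\pi/k\le\pi/2$ in absolute value. This contradicts (iii). ∎

**Corollary 5.** *Let $B$ be totally unimodular and $(\xi,\eta)$ admissible. Then $q_j^2\ge q_{j-1}q_{j+1}$ on every lattice line. If $Q$ has at least two terms, the non-zero roots of $\sum_j q_{2j}\zeta^j$ and $\sum_j q_{2j+1}\zeta^j$ are negative and simple, and they interlace.*

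*Proof.* For the inequality, compare the coefficients of $(\zeta\zeta')^j$ and $\zeta^{j+1}\zeta'^{\,j-1}$ in (ii), using that the central binomial coefficient is the largest.

The rest follows from (iii), after division by the lowest power of $\zeta$, and from the Hermite–Biehler theorem [7]. That theorem states that if a real non-constant polynomial $R_0(\zeta^2)+\zeta R_1(\zeta^2)$ has all its roots in the open left half-plane, then the roots of $R_0$ and $R_1$ are negative, simple and interlacing. ∎

REMARK. The inequality in Corollary 5 is the type of conclusion obtained in [13]. The additional information lies in statement (ii) and in the location of the roots. We have not been able to decide whether $Q$ itself always has only real roots. Nothing is asserted here about convex combinations of points which do not lie on one line.
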